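# How Far Can Lee Bounds Be Tightened under Stratified Randomization?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the identified set for the always-observed treatment effect in experiments with attrition and many small strata. We assume monotone selection, bounded outcomes, and i.i.d. strata of bounded size without covariates. Dependence within strata is unrestricted. In matched pairs, Lee bounds are sharp for every distribution of the data. For every other stratum size and treatment share, the effect can be point identified even when stratum-level Lee bounds are uninformative. Allowing heterogeneous shares, we give an explicit interval that the identified set always contains, and we show that the two coincide for a topologically generic population. We also characterize the distributions of response counts that guarantee point identification, with a root-$G$ estimator from $G$ strata, and prove point identification for almost every noiseless factor model of sufficiently low dimension. Outside matched pairs, valid confidence intervals may approach the identified set arbitrarily slowly.

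## 1 Introduction

Field experiments are often randomized within small groups, and they often lose more outcomes in one arm than in the other. The usual response is to report the bounds of Lee (2009). Ferman, Siqueira and Possebom (2026), henceforth FSP, adapt these bounds to stratified designs. They note that trimming stratum by stratum is sharp but unreliable in small strata. They therefore propose Lee–IPW bounds, which trim once in the pooled sample. This leaves open how much better any method could do.

The usual sharpness argument reproduces the distribution of one unit's data. An experiment with many small strata reveals more, namely the joint distribution of all observations in a stratum. We study sharpness relative to that distribution.

Units in the same stratum may be arbitrarily dependent. FSP's label-based theory takes them to be i.i.d. given the label, but the validity of their population bounds does not need this. Their second simulation, which singles out exactly one unit per stratum for attrition, departs from it.

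We obtain four sets of results.

1. **Lee bounds are always sharp in matched pairs, and in no other design.** In pairs, no pattern of association between partners tightens them (Theorem 1). For each design with three or more units, there are populations whose effect is point identified although Lee bounds span the whole outcome range, even when computed from the true marginals of every stratum (Proposition 1).

2. **There is an exact limit to the improvement.** Apply Lee's trimming only to members of pairs and to units that, whenever treated, are the only respondent in their stratum. The identified set always contains the resulting interval. It equals this interval on a dense $G_\delta$ set of populations in the weak topology, whatever the distribution of shares and response patterns (Theorem 2). If there are no such units, the entire joint distribution of potential outcomes among the always-observed is generically identified.

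3. **Point identification occurs in explicit classes.** We give a necessary and sufficient condition on the number of always-observed units per stratum for the effect to be identified regardless of outcomes (Theorem 3). The effect is also identified for almost every noiseless factor model of treated outcomes with few enough factors and a fixed number of never-observed units (Theorem 4). The analyst need not assume either structure.

4. **There is no general rate.** Valid confidence intervals can converge to the identified set, and do so at rate $G^{-1/2}$ under the count condition. For each design other than pairs, however, convergence can be arbitrarily slow (Theorem 5).

The paper relates to two strands of the literature. The first concerns trimming bounds. Horowitz and Manski (1995) and Lee (2009) prove sharpness given the marginal distribution in each arm. Semenova (2025) and Ji, Lei and Spector (2023) tighten the bounds using covariates, and Bai et al. (2024) study point estimands under attrition in paired and stratified designs. The benchmark in covariate-assisted work is the bound implied by conditional marginals. Proposition 1 shows that randomization within small strata can go beyond that benchmark, and Theorem 2 determines how far.

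The second strand asks what randomization reveals about the joint distribution of potential outcomes. For binary outcomes, the randomization likelihood is known to depend on that distribution (Copas, 1973; Ding and Miratrix, 2019). The closest work we know of is Gadbury, Iyer and Albert (2004) and Albert, Gadbury and Mascha (2005), who use matching and blocking to bound effect heterogeneity with binary outcomes. The idea that blocks carry such information comes from this literature. To our knowledge, the sharpness result for pairs, the generic identified set, and the two identification theorems are new. We credit borrowed proof devices where they are used.

Section 2 presents the setting. Section 3 separates pairs from larger strata. Section 4 treats general designs, Section 5 discusses inference, and Section 6 concludes.

## 2 General Setting under Heterogeneous-Shares Stratification

A stratum has a *design* $d=(N,T)$, meaning $N$ units of which $T$ are treated. Write $\ell=N-T$. Unit $i$ has potential outcomes $Y_i^*(1),Y_i^*(0)\in[0,1]$ and potential selection indicators $S_i(1),S_i(0)$. Let $R=\sum_iS_i(0)$.

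**Assumption 1 (Sampling of strata).** The $G$ strata are i.i.d. Their designs belong to a finite set with $1\le T\le N-1$. Within each stratum, units are listed in uniformly random order.

**Assumption 2 (Stratification).** Given all designs and potential variables, each stratum independently treats a uniformly chosen subset of $T$ units.

**Assumption 3 (Monotone selection).** $S_i(1)\ge S_i(0)$ for every unit, and $\mathbb E R>0$.

Let $A_i=Y_i^*(1)$ if $S_i(1)=1$, and $A_i=*$ otherwise. Define $B_i$ in the same way under control. The missing symbol $*$ is an isolated point. A *responder* is a unit with $A_i\ne *$.

The *type* of a stratum consists of its design and the unordered list of its pairs $(A_i,B_i)$. Types form a compact metric space, and a *population* $\gamma$ is a distribution on this space. The analyst observes the design, the $A_i$ of treated units, and the $B_i$ of controls. Let $P_\gamma$ be the law of this observation. The map $\gamma\mapsto P_\gamma$ is linear and weakly continuous.

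Two populations are *equivalent* if they have the same $P_\gamma$. The target and its identified set are
$$
\Delta(\gamma)=\frac{\mathbb E\sum_{i:S_i(0)=1}(A_i-B_i)}{\mathbb E R},
\qquad
I(\gamma)=\{\Delta(\gamma'):P_{\gamma'}=P_\gamma\}.
$$
Throughout, $\gamma'$ ranges over all populations satisfying Assumptions 1–3. A quantity is *identified at* $\gamma$ if it is the same in every equivalent population.

**Lemma 1 (Identified moments).** Given the design, and for bounded measurable $f$, the expectations of $\sum_if(A_i)$, $\sum_if(B_i)$ and $\sum_{i\ne j}f(A_i,B_j)$ are identified. So are the expectations of $\sum_{i\ne j}f(A_i,A_j)$ if $T\ge2$, and of $\sum_{i\ne j}f(B_i,B_j)$ if $\ell\ge2$.

*Proof.* Each summand is observed with a known positive probability that depends only on the design. Weight it by the inverse of that probability. ∎

In particular, $\mathbb ER$ and $\mu_0=\mathbb E\sum_{i:S_i(0)=1}B_i$ are identified. Equivalence classes are convex and compact, so $I(\gamma)$ is a compact interval.

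The *intensity* of a variable over a class of units is the measure giving the expected number of such units per stratum whose value lies in a given set. For a finite measure $\nu$ on $[0,1]$, define
$$
\mathcal T(\nu,\kappa)=\Big\{\int y\,d\nu'(y):\ 0\le\nu'\le\nu,\ \nu'([0,1])=\kappa\Big\}.
$$
The endpoints of this interval retain the lowest and the highest mass $\kappa$ of $\nu$. With a single design, and $\nu$ the intensity of $A_i$ over responders, the Lee interval is
$$
\frac{\mathcal T(\nu,\mathbb ER)-\mu_0}{\mathbb ER}.
$$
It contains $I(\gamma)$. With a single design it is also FSP's Lee–IPW interval.

## 3 Sharpness under Equal-Share Stratification

### 3.1 Matched Pairs

**Theorem 1 (Sharpness in matched pairs).** Suppose Assumptions 1–3 hold and $(N,T)=(2,1)$. For every population and every measure $\nu'\le\nu$ of mass $\mathbb ER$, there is an equivalent population in which $\nu'$ is the intensity of $A_i$ over always-observed units. Hence $I(\gamma)$ equals the Lee interval.

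*Proof.* Draw an observation $(a,b)\sim P_\gamma$, where $a$ comes from the treated unit and $b$ from the control. Set $e=\mathbf 1\{b\ne*\}$. Attach a mark $f\in\{0,1\}$ that equals one with probability $(d\nu'/d\nu)(a)$, and equals zero if $a=*$. Then $\mathbb Ef=\mathbb ER/2=\mathbb Ee$. Both variables are binary, so $(f,e)$ and $(e,f)$ have the same law.

Draw a second marked observation $(a',b',f',e')$ from the same distribution, conditional on $(f',e')=(e,f)$. By the symmetry just noted, its unconditional law equals that of the first.

Form a stratum with units $(a,b')$ and $(a',b)$. The first unit is observed under control exactly when $f=1$, and the second exactly when $f'=1$. Thus monotonicity holds, and the always-observed units have intensity $\nu'$. Treating the first unit reveals $(a,b)$, and treating the second reveals $(a',b')$. Both have law $P_\gamma$. ∎

The conclusion holds however strongly the partners' outcomes and responses are associated. The construction works because the two possible assignments reveal no potential variable in common. In larger strata, two assignments that differ by one swap agree on $N-2$ units.

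### 3.2 Strata with Three or More Units

**Proposition 1 (Failure of sharpness in every other design).** Fix $(N,T)$ with $N\ge3$, and fix $\theta\in[0,1]$. There is a population with $I(\gamma)=\{\theta\}$ whose Lee interval is $[0,1]$. The Lee interval computed from the true marginals of $A$ and $B$ in any single stratum is also $[0,1]$.

*Proof.* Let $r=\lfloor N/2\rfloor$. In every stratum, give $r$ units $A_i=1$ and the rest $A_i=0$. Give $r$ units $B_i=0$ and the rest $B_i=*$. Let the two sets of $r$ units coincide with probability $\theta$ and be disjoint otherwise. Then $\Delta=\theta$, and both kinds of Lee interval equal $[0,1]$.

In any equivalent population,
$$
\sum_iA_iS_i(0)=\Big(\sum_iA_i\Big)R-\sum_{i\ne j}A_iS_j(0).
$$
One arm has at least two units. Lemma 1 therefore identifies the mean and variance of either $\sum_iA_i$ or $R$, and that total must equal $r$ almost surely. The first term on the right then has mean $r^2$. The mean of the second is identified by Lemma 1. ∎

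**Remark 1 (Latent stratum shocks).** Suppose units are i.i.d. given a latent shock, as in FSP's interpretation of labels. Given the shock, the coupling of $A_i$ and $B_i$ can be changed without affecting $P_\gamma$. Hence $I(\gamma)$ contains the Lee interval conditional on the shock. Going beyond that interval requires some other form of dependence.

## 4 Identification under Heterogeneous-Shares Stratification

### 4.1 The Limit of Improvement

Call a responder *linked* if $N\ge3$ and some assignment treats it while another unit of its stratum is observed. All other responders are *unlinked*.

| Design | A responder is linked when |
|---|---|
| $N=2$ | never |
| $N\ge3$, $T=1$ | another unit has $S_j(0)=1$ |
| $T\ge2$ | another unit has $S_j(1)=1$ |

We need three objects for each design $d$:

- $\Lambda_d$ is the intensity of $(A_i,B_i)$ over linked units in strata of design $d$.
- $\nu_d$ is the intensity of $A_i$ over unlinked units in those strata.
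- $\kappa_d$ is the part of the mass of $\nu_d$ that comes from always-observed units.

Define
$$
J(\gamma)=\frac1{\mathbb ER}\Big[\sum_d\Big\{\int a\,\mathbf 1\{b\ne*\}\,d\Lambda_d(a,b)+\mathcal T(\nu_d,\kappa_d)\Big\}-\mu_0\Big].
$$
This interval uses the true contribution of linked units and trims the remaining ones within each design. It contains $\Delta(\gamma)$.

Let $\rho$ be a distribution of the design and the response pattern $\{(S_i(1),S_i(0))\}_i$. Let $\mathcal G_\rho$ be the set of populations with that distribution. It is compact and metrizable in the weak topology.

**Theorem 2 (Lower bound and generic attainment).** Suppose Assumptions 1–3 hold.

(a) For every population, $I(\gamma)\supseteq J(\gamma)$.

(b) For every $\rho$, there is a dense $G_\delta$ subset of $\mathcal G_\rho$ on which every $\Lambda_d$ is identified and $I(\gamma)=J(\gamma)$.

*Proof.* See Appendix A. ∎

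Suppose, for example, that there are no pairs and every stratum has at least two always-observed units. Then every responder is linked. The average effect, and the whole distribution of individual effects among the always-observed, are therefore generically identified.

To gauge the improvement in other cases, take one design and i.i.d. units with response rates $s_1$ and $s_0$. Here $I(\gamma)$ is the Lee interval, by Remark 1. A responder is unlinked independently of its own variables, with probability
$$
\lambda=\begin{cases}1,&N=2,\\(1-s_0)^{N-1},&N\ge3,\ T=1,\\(1-s_1)^{N-1},&T\ge2.\end{cases}
$$
So $J(\gamma)$ has $\lambda$ times the Lee width.

The endpoints of $J$ are continuous in $\gamma$, because
$$
\min\mathcal T(\nu,\kappa)=\max_{t\in[0,1]}\Big\{t\kappa-\int(t-y)_+\,d\nu(y)\Big\},
$$
and likewise for the maximum. Theorem 2 therefore shows that $\lambda$ is the smallest limiting fraction of the Lee width along populations converging to $\gamma$. With $s_1=0.8$, this fraction is $1$ for pairs and $0.008$ for balanced strata of four.

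**Remark 2 (Meaning of genericity).** Part (b) is a topological statement. As the i.i.d. case shows, familiar models can be exceptions. However, the length $|I(\gamma)|$ is upper semicontinuous (Appendix A.3). For every $\varepsilon>0$, the set on which $|I|<|J|+\varepsilon$ is thus open and dense in $\mathcal G_\rho$, and it includes populations with smooth outcome densities.

### 4.2 Point Identification from Response Counts

We next ask which attrition patterns identify the effect whatever the outcomes are. Call a nonempty set $\mathcal R\subseteq\{0,\dots,N\}$ *admissible* for $(N,T)$ if it contains no two consecutive integers and
$$
\iota(\mathcal R):=2|\mathcal R|-\mathbf 1\{0\in\mathcal R\}-\mathbf 1\{N\in\mathcal R\}\ \le\ \ell .
$$
Counting interior points twice and endpoints once follows the classical index in moment problems (Karlin and Studden, 1966). With two controls, a fixed count $\{r\}$ is admissible. So is $\{0,N\}$, which describes attrition of whole strata.

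For an admissible set, let $q$ be the polynomial of degree less than $\iota(\mathcal R)$ satisfying
$$
q(r-1)=1\quad(r\in\mathcal R\setminus\{0\}),\qquad q(r)=0\quad(r\in\mathcal R\setminus\{N\}).
$$
These are $\iota(\mathcal R)$ conditions at distinct points. Also define
$$
\pi(x)=x^{\mathbf 1\{0\in\mathcal R\}}(N-x)^{\mathbf 1\{N\in\mathcal R\}}\prod_{r\in\mathcal R\setminus\{0,N\}}(x-r)^2 .
$$
This polynomial has degree $\iota(\mathcal R)$. It vanishes on $\mathcal R$ and is at least one elsewhere on $\{0,\dots,N\}$.

Let $M$ be the number of observed controls, and let $(x)_j$ denote a falling factorial. For $f(x)=\sum_{j\le\ell}f_j(x)_j$, put
$$
f^{[n]}(M)=\sum_{j\le\ell}f_j\frac{(n)_j}{(\ell)_j}(M)_j .
$$
With $D_i$ the treatment indicator and $S_iY_i$ the observed outcome (zero if missing), define
$$
V=\frac NT\,q^{[N-1]}(M)\sum_iD_iS_iY_i-\frac N\ell\sum_i(1-D_i)S_iY_i,
\qquad
W=C\,\pi^{[N]}(M),
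$$
where $C=N(1+\max_{0\le j<N}|q(j)|)$.

**Proposition 2 (Moment bounds).** Choose an admissible set $\mathcal R_d$ for each design, and compute $V$ and $W$ accordingly. Under Assumptions 1–3, every population satisfies
$$
I(\gamma)\subseteq\Big[\frac{\mathbb EV-\mathbb EW}{\mathbb E[NM/\ell]},\ \frac{\mathbb EV+\mathbb EW}{\mathbb E[NM/\ell]}\Big].
$$
The width is at most $C'\Pr(R\notin\mathcal R_d)/\mathbb ER$, where $C'$ depends only on the designs and the chosen sets.

*Proof.* Suppose the controls are a simple random sample from $n$ units, of which $x$ have $S_i(0)=1$. The hypergeometric factorial moments give $\mathbb Ef^{[n]}(M)=f(x)$.

Given that unit $i$ is treated, this applies with $n=N-1$ and $x=R-S_i(0)$. Conditional on the type, $V$ therefore has mean
$$
\sum_{i:A_i\ne*}A_i\,q(R-S_i(0))-\sum_{i:S_i(0)=1}B_i .
$$
Likewise, $W$ has conditional mean $C\pi(R)$, and $NM/\ell$ has conditional mean $R$.

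If $R\in\mathcal R_d$, then $q(R-S_i(0))=S_i(0)$, so the display equals the stratum's total effect on always-observed units. Otherwise it differs from that total by at most $C\le C\pi(R)$. Taking expectations bounds $\Delta(\gamma)$. The endpoints depend only on $P_\gamma$, so they bound all of $I(\gamma)$. The width claim follows because $\pi$ is bounded on $\{0,\dots,N\}$ and vanishes on $\mathcal R_d$. ∎

**Theorem 3 (Response counts that guarantee identification).** Maintain Assumptions 1–3 and fix a distribution of $(d,R)$. Let $\mathcal R_d$ be the support of $R$ given $d$. The effect is point identified at every population with this distribution if and only if $\mathcal R_d$ is admissible for every design of positive probability.

*Proof.* Sufficiency follows from Proposition 2. See Appendix B for necessity. ∎

For an illustration, take FSP's second simulation, which has $N=20$ and $T=10$, and round its selection probabilities to zero or one. Exactly one unit per stratum is then lost under control, so $\mathcal R=\{19\}$. The weight $q^{[19]}(M)$ is zero if $M=10$ and $1.9$ if $M=9$. The estimator thus uses treated outcomes only from strata with a missing control, where all treated units must be always-observed.

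### 4.3 Point Identification from Latent Factors

The next result restricts the treated arm and leaves the control arm free. Fix a design and integers $k\ge0$ and $m\ge1$. Let $U$ be a latent stratum-level vector with any fixed law on $[0,1]^m$. Fix continuously differentiable functions $h_1,\dots,h_{N-k}:\mathbb R^m\to\mathbb R$, and put
$$
H_i(u)=h_i(u)+p_i(u),
$$
where the $p_i$ are polynomials of degree at most $m+1$. Collect their coefficients in a vector $c$.

**Theorem 4 (Identification in almost every factor model).** Suppose Assumptions 1–3 hold and $m<T-k$. For Lebesgue-almost every $c$, the following is true. Consider any population in which each stratum has exactly $k$ units with $A_i=*$, while the others have treated outcomes $H_1(U),\dots,H_{N-k}(U)\in[0,1]$. Then the joint law of $(Y^*(1),Y^*(0))$ among always-observed units is identified.

*Proof.* See Appendix C. ∎

Control outcomes and control attrition may depend on $U$ and on further noise in any way compatible with monotonicity. When all treated units respond, the result allows $T-1$ factors.

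## 5 Inference under Heterogeneous-Shares Stratification

The statistics in Proposition 2 are bounded and i.i.d. across strata. If $R\in\mathcal R_d$ almost surely, the estimator
$$
\hat\Delta=\frac{\sum_gV_g}{\sum_gN_gM_g/\ell_g}
$$
is root-$G$ asymptotically normal by the delta method. Its asymptotic variance is $\operatorname{Var}(V-\Delta NM/\ell)/(\mathbb ER)^2$.

Applying Hoeffding's inequality to the three means in Proposition 2 gives a confidence interval that is valid for every population. Its length is $O_p(G^{-1/2})$ when the count restriction holds. Point identification alone does not deliver such a rate.

**Theorem 5 (Consistency without a rate).** Suppose Assumptions 1–3 hold and $\alpha\in(0,1/2)$.

(a) There are intervals $C_G$ that cover $\Delta(\gamma)$ with probability at least $1-\alpha$ for every $G$ and $\gamma$. For each $\gamma$ and $\varepsilon>0$, they lie in the $\varepsilon$-neighborhood of $I(\gamma)$ with probability tending to one.

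(b) Fix a design with $N\ge3$ and any sequence $\varepsilon_G\to0$. Let $C_G$ be any intervals with $\liminf_G\inf_\gamma\Pr_\gamma(\Delta(\gamma)\in C_G)\ge1-\alpha$ over populations with this design. Then there is a population at which $\Delta$ is point identified and
$$
\limsup_{G\to\infty}\ {\Pr}_\gamma(|C_G|>\varepsilon_G)\ge1-2\alpha .
$$

*Proof.* See Appendix D. ∎

## 6 Conclusion

When dependence within strata is unrestricted, stratum size affects what an experiment with attrition can identify. In matched pairs without covariates, pooled trimming already uses all the information about the always-observed average effect. With three or more units, the only ambiguity that cannot be removed by an arbitrarily small change in the population comes from unlinked units.

For practice, pairs call for the ordinary Lee interval. In larger strata, the distribution of control response counts is worth examining, because concentration on an admissible set gives short intervals from simple moments. The generic result is best read as a limit on identification. By Theorem 5, the number of strata needed to exploit it can be arbitrarily large.

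# Appendix

## A Proof of Theorem 2

### A.1 The Lower Bound

For each design, fix $\nu_d'\le\nu_d$ of mass $\kappa_d$. It suffices to build an equivalent population that leaves $\Lambda_d$ unchanged and has $\nu'_d$ as the intensity of $A_i$ over unlinked always-observed units. Designs are observed, so we treat them separately. Theorem 1 handles pairs.

Let $N\ge3$. Independently redraw $A_i$ for each unlinked unit. Use the normalization of $\nu_d'$ if the unit is always-observed, and the normalization of $\nu_d-\nu_d'$ otherwise. A measure of zero mass is almost surely never needed. The redraw preserves response patterns, control outcomes, $\Lambda_d$ and $\nu_d$.

An assignment that treats no unlinked unit reveals no redrawn value. An assignment that treats an unlinked unit reveals that unit's value, and every other record is missing. The contribution of these assignments to $P_\gamma$ is therefore determined by the measure $(T/N)\nu_d$, which is unchanged. This proves (a).

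### A.2 Reconstruction of Strata

The next lemma pieces strata together from overlapping fragments. The idea is familiar from shotgun assembly (Mossel and Ross, 2019).

**Lemma 2 (Populations without ties).** Let $\gamma=\sum_j\omega_j\delta_{w_j}$ have countable support, with all $\omega_j>0$. Suppose the nonmissing $A$-values of all units in all the types $w_j$ are distinct, and likewise the nonmissing $B$-values. Then every $\Lambda_d$ is identified at $\gamma$.

*Proof.* For pairs, $\Lambda_d=0$. Condition on a design with $N\ge3$, renormalize the weights, and let $\gamma'$ be equivalent to $\gamma$. Put $X=A$ if $T\ge2$, and $X=B$ if $T=1$. In both cases, Lemma 1 identifies the intensities of $X_i$ and of $(X_i,X_{i'})$ for $i\ne i'$. Let $\mathcal X_j$ be the set of nonmissing $X$-values in $w_j$.

*Step 1: recovering the sets $\mathcal X_j$.* Under $\gamma'$, only values in $\bigcup_j\mathcal X_j$ occur. The pair intensity shows that, almost surely, no value occurs twice in a stratum and values from different sets never occur together. For distinct $v,v'\in\mathcal X_j$, the intensities then give
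$$
{\Pr}_{\gamma'}(v\text{ occurs})=\omega_j={\Pr}_{\gamma'}(v\text{ and }v'\text{ occur}).
$$
So, almost surely, a stratum either has no nonmissing $X$-values or has exactly one of the sets $\mathcal X_j$, with each value appearing once.

*Step 2: the case $T\ge2$.* Under $\gamma'$, the linked units are those whose $A$-value lies in a set $\mathcal X_j$ of size $n\ge2$. For $v$ in such a set, let $\beta_v$ be the intensity of nonmissing $B_i$ over units with $A_i=v$.

By monotonicity, every nonmissing control outcome in the stratum belongs to one of these $n$ units. Lemma 1 therefore identifies the measures
$$
\zeta_v=\sum_{v'\in\mathcal X_j\setminus\{v\}}\beta_{v'} .
$$
These determine $\beta_v=(n-1)^{-1}\sum_{v'}\zeta_{v'}-\zeta_v$. The remaining mass $\omega_j-\beta_v([0,1])$ lies at $B=*$. Hence $\Lambda_d$ is identified.

*Step 3: the case $T=1$.* Consider a responder $(a,b)$ in $w_j$. Its peers' nonmissing control outcomes form the set $\mathcal H=\mathcal X_j\setminus\{b\}$.

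Under $\gamma'$, units with $A_i=a$ have total intensity $\omega_j$. By Lemma 1, such a unit has on average one peer with each $B$-value in $\mathcal H$, and no peer with any other nonmissing value. Step 1 rules out repeated $B$-values. So its peers' values are almost surely exactly $\mathcal H$.

The unit is thus linked under $\gamma'$ exactly when $\mathcal H\ne\emptyset$. In that case, Step 1 shows that the stratum's full set of values is $\mathcal X_j$. The unit's own record is then the element of $\mathcal X_j\setminus\mathcal H$, or $*$ if there is none. Either way it equals $b$. ∎

### A.3 Generic Attainment

There are finitely many combinations of design and response pattern, and each defines an open and closed set of types. On each such set, approximate $\gamma$ by a finitely supported measure of the same mass. Then move the nonmissing outcomes slightly to remove ties. This shows that the populations of Lemma 2 are dense in $\mathcal G_\rho$.

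For a continuous function $F$ on types, put
$$
o_F(\gamma)=\max\{\mathbb E_{\gamma'}F-\mathbb E_{\gamma''}F:\ P_{\gamma'}=P_{\gamma''}=P_\gamma\}.
$$
This function is upper semicontinuous. Indeed, if $\gamma_n\to\gamma$, every subsequence of maximizers has a further subsequence converging to populations equivalent to $\gamma$. Hence $\{o_F=0\}=\bigcap_n\{o_F<1/n\}$ is a $G_\delta$ set. The same argument gives upper semicontinuity of $|I(\gamma)|$.

Take $F=\mathbf 1\{\text{design }d\}\sum_{i\text{ linked}}\varphi(A_i,B_i)$, with $\varphi$ ranging over a countable dense family of continuous functions. Each $F$ is continuous, because linkage depends only on the design and response pattern. The intersection of their zero sets is exactly the set on which all $\Lambda_d$ are identified. It is a $G_\delta$ set, and it is dense by Lemma 2.

On this set, $\nu_d$ and $\kappa_d$ are also identified: subtract the linked contributions from the totals identified by Lemma 1. Every equivalent $\gamma'$ therefore satisfies $\Delta(\gamma')\in J(\gamma')=J(\gamma)$. Together with (a), this proves (b). ∎

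## B Proof of Necessity in Theorem 3

It suffices to work within one design whose support is not admissible, leaving the other designs unchanged.

For a law $\xi$ of $R$, define the population $\gamma_\xi$ as follows. All units respond under treatment. Given $R\sim\xi$, the always-observed units form a uniformly chosen subset of size $R$. All potential outcomes are independent uniforms on $[0,1]$, independent of that subset. Write $s_i=S_i(0)$.

*Case 1: the support contains $r$ and $r+1$.* Define
$$
\phi(r+1,1)=\frac1{\Pr(R=r+1,s_1=1)},\qquad
\phi(r,0)=-\frac1{\Pr(R=r,s_1=0)},
$$
and $\phi=0$ elsewhere. Both nonzero cases have $\sum_{j\ne i}s_j=r$. Exchangeability therefore gives
$$
\mathbb E[\phi(R,s_i)\mid (s_j)_{j\ne i}]=0,\qquad \mathbb E[s_i\phi(R,s_i)]=1 .
$$

For small $\epsilon>0$, let $\gamma'$ have density
$$
1+\epsilon\sum_i(A_i-\tfrac12)\,\phi(R,s_i)
$$
with respect to $\gamma_\xi$. This function is positive, symmetric in the units, and has mean one.

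Fix an assignment. If $i$ is a control, its term has conditional mean zero given the observation, because $A_i$ is unobserved and independent of everything else. If $i$ is treated, the same follows from the first identity above. Hence $\gamma'$ is equivalent to $\gamma_\xi$.

By independence and the second identity, $\mathbb E\sum_is_iA_i$ increases by $\epsilon N/12$. So $\Delta$ is not identified at $\gamma_\xi$.

*Case 2: the support $\mathcal R$ has no consecutive integers, but $\iota(\mathcal R)>\ell$.* Form a set $\mathcal N$ from:

- the points of $\mathcal R$;
- the points $r+1$ for $r\in\mathcal R\setminus\{N\}$;
- the point $\min\mathcal R-1$, if $0\notin\mathcal R$.

This set has $\iota(\mathcal R)+1$ elements. In increasing order, they alternate between members and nonmembers of $\mathcal R$.

The divided-difference weights $e_x=\prod_{y\in\mathcal N\setminus\{x\}}(x-y)^{-1}$ alternate in sign. They annihilate every polynomial of degree below $\iota(\mathcal R)$, and hence every polynomial of degree at most $\ell$. Choose their overall sign to be positive outside $\mathcal R$. For small $\epsilon>0$, the measure $\xi'=\xi+\epsilon\sum_xe_x\delta_x$ is a probability law with support $\mathcal N$ and the same first $\ell$ moments as $\xi$.

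Given $R$, a specified control response pattern with $j$ observed units has probability $(R)_j(N-R)_{\ell-j}/(N)_\ell$. This is a polynomial of degree $\ell$ in $R$. Thus $\gamma_{\xi'}$ is equivalent to $\gamma_\xi$. The set $\mathcal N$ contains consecutive integers, so Case 1 applies to their common equivalence class. ∎

## C Proof of Theorem 4

Perturbing by polynomials follows Sauer, Yorke and Casdagli (1991). Fixing one point and applying Fubini's theorem follows Barański, Gutman and Śpiewak (2020). We need an additional argument to exclude types assembled from fragments of different true types.

Put $t=m+1$, so that $2\le t\le T-k$. Let $\mathcal X(u)=\{H_1(u),\dots,H_{N-k}(u)\}$. Call $u$ *good* if the following hold.

1. The values $H_i(u)$ are distinct.
2. No $u'\ne u$ has $t$ values of $\mathcal X(u)$ in $\mathcal X(u')$.
3. There are no distinct points $u_0=u,u_1,\dots,u_t$ and distinct numbers $v_0,\dots,v_t$ such that $\{v_i:i\ne j\}\subseteq\mathcal X(u_j)$ for every $j$.

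*Step 1: for almost every $c$, $U$ is almost surely good.* Consider a continuously differentiable system $F(x,c)=0$ of $e$ equations, with $x$ in an open subset of $\mathbb R^n$. Suppose $\partial_cF$ is surjective and $e>n$. The solution set is then a $C^1$ manifold of dimension less than $\dim c$, so its projection onto $c$ is Lebesgue null.

Polynomials of degree at most $t$ interpolate arbitrary values at $t+1$ distinct points. Thus, at any collection of at most $t+1$ distinct points, varying $c$ varies all the numbers $H_i(u_j)$ freely.

Fix $u$. For each of the finitely many choices of unit indices, a failure of one of the three conditions gives a system of the kind just described:

- Condition 1 gives one equation and no unknowns.
- Condition 2 gives $t$ independent equations in $m=t-1$ unknowns.
- In condition 3, each $v_i$ appears at $t$ points, which gives $t-1$ equations after eliminating $v_i$. Different $v_i$ involve different entries $H_\cdot(u_\cdot)$. There are thus $(t+1)(t-1)$ independent equations in $tm=t(t-1)$ unknowns.

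So each fixed $u$ is good for almost every $c$. The set of bad pairs $(u,c)$ is $\sigma$-compact, and Fubini's theorem gives the claim. Fix such a $c$, and choose a $\sigma$-compact set $\mathcal U$ of good points with $\Pr(U\in\mathcal U)=1$.

*Step 2: every equivalent population has the same structure.* Let $\gamma'$ be equivalent to a population described in the theorem. Each assignment has positive probability. Therefore, for $\gamma'$-almost every type and every assignment:

- at most $k$ treated records are missing;
- the other treated values are distinct and lie in $\mathcal X(u)$ for some $u\in\mathcal U$.

Since $k<T$, the type has at most $k$ units with $A_i=*$. Their expected number is $k$ by Lemma 1, so there are exactly $k$ almost surely. Since $T\ge2$, the other values form a set $\mathcal X'$ of $N-k$ distinct numbers.

Any $t$ of these units can be treated together. Thus each $t$-subset of $\mathcal X'$ lies in $\mathcal X(u)$ for some $u\in\mathcal U$. That point is unique by condition 2.

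Take a $(t+1)$-subset $E\subseteq\mathcal X'$. By condition 3, two of its $t$-subsets have the same point $u$. Their union is $E$, so $E\subseteq\mathcal X(u)$. By uniqueness, all $t$-subsets of $E$ have this point.

Any two $t$-subsets of $\mathcal X'$ are connected by single swaps, so they all have the same point $u$. Comparing cardinalities gives $\mathcal X'=\mathcal X(u)$.

Every observation $O$ contains at least $T-k\ge t$ nonmissing treated values. It therefore determines $u$, and hence $\mathcal X'$, through a map $\widehat{\mathcal X}(O)$ that does not depend on $\gamma'$. The map is Borel, because the recovery of $u$ is continuous over each compact piece of $\mathcal U$.

*Step 3: recovering the joint law.* Let $\varphi$ be bounded and measurable on $[0,1]^2$, and set it to zero when either argument is $*$. Under every equivalent population,
$$
\mathbb E\sum_i\varphi(A_i,B_i)
=\mathbb E\Big[\frac N\ell\sum_{j:D_j=0}\ \sum_{v\in\widehat{\mathcal X}(O)}\varphi(v,B_j)\Big]
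-\mathbb E\sum_{i\ne j}\varphi(A_i,B_j).
$$
The first term on the right depends only on $P_\gamma$. The second is identified by Lemma 1. Dividing by $\mathbb ER$ proves the theorem. ∎

## D Proof of Theorem 5

### D.1 Consistent Intervals

Let $(f_j)_{j\ge1}$ be dense in the unit ball of continuous functions on the observation space. The metric
$$
\mathsf d(P,P')=\sum_j2^{-j}\Big|\int f_j\,d(P-P')\Big|
$$
generates weak convergence. The empirical law $\hat P$ satisfies $\mathbb E\,\mathsf d(\hat P,P_\gamma)\le G^{-1/2}$.

Let $C_G$ be the closed convex hull of
$$
\{\Delta(\gamma'):\ \mathsf d(P_{\gamma'},\hat P)\le\alpha^{-1}G^{-1/4}\}.
$$
Markov's inequality gives the coverage claim.

If $P_{\gamma_n}\to P_\gamma$, every limit point of $\gamma_n$ is equivalent to $\gamma$. Every limit point of $\Delta(\gamma_n)$ therefore lies in $I(\gamma)$. Since $\hat P\to P_\gamma$ in probability, this proves (a).

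### D.2 Arbitrarily Slow Convergence

The random countable mixture below follows the method of Devroye (1982).

Let $\gamma^\circ=\gamma_\xi$ from Appendix B, with $\xi$ uniform on $\{N-1,N\}$. All its units are linked. By Case 1 there, it has an equivalent population whose numerator for $\Delta$ differs by some $\delta>0$.

Choose $G_j\uparrow\infty$ with $\varepsilon_{G_j}<2^{-j}\delta/N$. Independently for each $j$, let $\gamma_j$ be the empirical law of $jG_j^2$ independent draws from $\gamma^\circ$. Put $\gamma=\sum_{j\ge1}2^{-j}\gamma_j$. Almost surely, $\gamma$ satisfies Lemma 2 and has no unlinked units. So $\Delta$ is point identified at $\gamma$.

Let $\gamma^{(j)}$ be the mixture with $\gamma_j$ replaced by $\gamma^\circ$. Its identified set contains two points at least $2^{-j}\delta/N$ apart. Applying coverage to the two equivalent populations behind these points gives
$$
{\Pr}_{\gamma^{(j)}}(|C_{G_j}|>\varepsilon_{G_j})\ge1-2\alpha-o(1),
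$$
uniformly over the other components.

Now sample $G_j$ strata from $\gamma$. The probability that some atom of $\gamma_j$ is selected twice is at most $1/j$. When none is, the selected atoms are independent draws from $\gamma^\circ$, after averaging over the construction of $\gamma_j$. Conditional on the other components, the averaged data law is therefore within total variation $1/j$ of the data law under $\gamma^{(j)}$. Hence
$$
\limsup_j\ \mathbb E\big[{\Pr}_\gamma(|C_{G_j}|>\varepsilon_{G_j})\big]\ge1-2\alpha,
$$
where the expectation is over the construction of $\gamma$.

By the reverse Fatou lemma, the expectation of the limit superior is also at least $1-2\alpha$. Some realization at which $\Delta$ is point identified therefore satisfies (b). ∎
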